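# How Much Convexity Does Adversarial Imitation Learning Need? Impossibility and Optimal Reward Ensembles under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) treats imitation as a sequence of reinforcement learning (RL) problems. Its theory under general function approximation therefore assumes realizability, Bellman completeness and a small generalized eluder coefficient for the rewards in a given class. We prove that these assumptions do not make imitation possible. With two actions, two candidate rewards per step and an optimal expert, every algorithm whose sample size is independent of the number of states has imitation gap $\Omega(H)$, where $H$ is the horizon. The missing property is convexity of the reward class, and we determine how much of it is needed. Suppose the assumptions hold for averages of $m$ rewards, there are $A$ actions, and the expert is $\Delta$-optimal. Unless $m$ is exponentially large, the best attainable gap is, up to absolute constants,
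$$\min\{H,\ \sqrt\kappa,\ \kappa+\sqrt{\kappa\Delta}\},\qquad \kappa=\frac{H^2\log A}{m}.$$
Two ensemble algorithms attain this rate with polynomially many interactions and with a number of demonstrations that depends on neither $m$ nor the dynamics. For large or continuous action spaces, a model-free bound replaces $H\log A$ by the eluder coefficient, and it is tight up to logarithms.

**Keywords:** imitation learning, general function approximation, nonconvex reward classes, ensembles, lower bounds.

## 1 Introduction

Imitation learning seeks a policy that performs as well as an expert under a reward the learner never observes. AIL does this by alternating two steps [2, 3, 4]. A reward learner proposes a reward that favors the expert, and a policy learner solves the resulting RL problem. The premise is that imitation is tractable whenever these RL problems are.

This premise is justified in tabular and linear models [5, 6, 7]. Xu et al. [1] extended the analysis to general function approximation with their algorithm OPT-AIL. They bound its imitation gap by $\varepsilon+\varepsilon^r_{\mathrm{opt}}$ using polynomially many samples, where $\varepsilon^r_{\mathrm{opt}}$ is the average regret of the reward learner. For nonconvex classes, such as neural networks, they propose to control this term by Follow-the-Perturbed-Leader [15].

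That guarantee requires each loss to be chosen independently of the learner's current random draw. In AIL, the policy responds to the draw. For example, take three actions, the rewards $(1,0,1)$ and $(0,1,1)$, and an expert who plays the third action. If the policy learner answers the $j$-th reward with the $j$-th action, then $\varepsilon^r_{\mathrm{opt}}\ge1/2$ for every reward learner. The theorems of [1] are not contradicted, but here they give no useful bound.

This example defeats only one algorithm. It leaves open whether a better algorithm could succeed under the same assumptions, and what must be added if none can. We answer both questions. We impose the assumptions of [1] on all averages of $m$ rewards, so that $m=1$ is their setting. We then determine the *imitation floor*, the gap that no sample-efficient algorithm can go below. Table 1 lists the results.

**Table 1.** Imitation floors and the ensemble size needed for a small gap $\varepsilon$. Here $d$ is the generalized eluder coefficient, and floors are capped at $H$. Rows 1 and 3 are tight up to constants, the latter for $H\ge16$ and $2m\le A^{H/32}$. Row 2 is tight up to logarithms once $d$ exceeds $H$ by a logarithmic factor.

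| Setting | Imitation floor | Ensemble size |
|---|---|---|
| Any expert, model-based | $\sqrt\kappa$ | $H^2\log A/\varepsilon^2$ |
| Any expert, model-free | $\sqrt{\min\{\kappa,Hd/m\}}$ | $\min\{H^2\log A,Hd\}/\varepsilon^2$ |
| $\Delta$-optimal expert, either setting | $\min\{\sqrt\kappa,\kappa+\sqrt{\kappa\Delta}\}$ | $H^2\log A\cdot(\varepsilon+\min\{\Delta,1\})/\varepsilon^2$ |

The contributions are as follows.

1. We show that the standard assumptions for AIL with general function approximation are insufficient for every algorithm, even one that is given the optimal Q-function of each candidate reward.
2. We give an ensemble version of OPT-AIL that works for nonconvex reward classes and whose ensemble size is optimal.
3. We determine the effect of expert quality. An optimal expert lowers the required size from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. An expert who loses a single unit of total reward is already as hard to imitate as an arbitrary one.

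## 2 Related Work

### 2.1 Adversarial Imitation Learning

The game-theoretic reduction is due to Syed and Schapire [3]. Their reward class is convex, as are those of the tabular and linear analyses [5, 6, 7]. Under general function approximation, Li et al. [8] obtain second-order bounds with the same reward step as [1]. Zhou et al. [9] obtain fast rates for a regularized objective and assume convexity explicitly.

The closest impossibility result is that of Viano et al. [10]. They show that realizability of the expert's Q-function suffices when the expert can be queried, and does not suffice offline. Our lower bounds allow interaction with the environment, and they hold under Bellman completeness and a small eluder coefficient.

The failure of proper online learning against an adversary who can predict its move goes back to Cover [16]. Li and Zhang [12] prove an analogue for policy classes in interactive imitation and repair it with mixtures. Joshi et al. [11] show that optimal demonstrators permit fast rates in the number of demonstrations for contextual bandits. Our fast rate concerns the ensemble size.

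### 2.2 General Function Approximation and Sparse Mixtures

The generalized eluder coefficient was introduced in [14] and the optimistic policy objective in [13]. We use both as adapted in [1].

Replacing a mixed strategy by a sampled average is classical [17], and mixtures of networks were used to construct approximate equilibria of GANs in [18]. A union bound over policies would make the ensemble size grow with the number of states. We avoid this with the information-theoretic bound on selection bias of [19]. Our second algorithm also borrows importance weighting from adversarial bandits [20].

## 3 Preliminary

### 3.1 Markov Decision Process

An episodic MDP has a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H\ge2$, a fixed initial state $s_1$ and transitions $P^\star$. We write $A=|\mathcal A|$, which may be infinite in the upper bounds.

A reward is a sequence $r=(r_h)_{h\le H}$ of functions $\mathcal S\times\mathcal A\to[0,1]$. For a trajectory $\tau$, put $r(\tau)=\sum_h r_h(s_h,a_h)$. Let $V^\pi_r=\mathbb E_\pi r(\tau)$ and $V^\star_r=\max_\pi V^\pi_r$, and let $Q^{\star,r}$ be the optimal Q-function. The Bellman operator is
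$$(\mathcal T^r_hQ_{h+1})(s,a)=r_h(s,a)+\mathbb E_{s'\sim P^\star_h(\cdot|s,a)}\max_{a'}Q_{h+1}(s',a').$$
Greedy policies break ties by a fixed order on actions. Planning in a model means acting greedily with respect to its optimal Q-function.

### 3.2 Imitation Learning

The learner receives $N$ independent trajectories of an expert $\pi^E$ and runs $K$ episodes without observing rewards. Write $V^E_r=V^{\pi^E}_r$, and let $\widehat V^E_r$ be the average of $r(\tau)$ over the demonstrations.

The imitation gap of a policy $\pi$ is $V^E_{r^{\rm true}}-V^\pi_{r^{\rm true}}$. All our bounds concern its expectation. The expert is *$\Delta$-optimal* if $V^\star_{r^{\rm true}}-V^E_{r^{\rm true}}\le\Delta$, where $\Delta\in[0,H]$. The symbol $\lesssim$ hides absolute constants.

### 3.3 AIL with General Function Approximation

Let $\mathcal R=\prod_h\mathcal R_h$ be the reward class. Its class of *$m$-averages* is $\mathcal W=\prod_h\mathcal W_h$, where
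$$\mathcal W_h=\Big\{\tfrac1m\textstyle\sum_{j=1}^m r^j:\ r^1,\dots,r^m\in\mathcal R_h\Big\}.$$
We have $\mathcal W=\mathcal R$ when $m=1$ or when $\mathcal R$ is convex.

**Assumption 1.** $r^{\rm true}\in\mathcal R$.

**Assumption 2.** In the *model-free* setting, the learner has a class $\mathcal Q=\prod_h\mathcal Q_h$ of $[0,H]$-valued functions. For all $w\in\mathcal W$ and all $h$, it satisfies $Q^{\star,w}\in\mathcal Q$ and $\mathcal T^w_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$. In the *model-based* setting, the learner has a transition class $\mathcal P=\prod_h\mathcal P_h$ containing $P^\star$.

A hypothesis $f$ and a reward $w$ determine a policy, a predicted value $V(f;w)$ and a discrepancy $D_h(f;w)$.

- For $f\in\mathcal Q$, these are the greedy policy, $\max_af_1(s_1,a)$, and $(f_h-\mathcal T^w_hf_{h+1})^2$.
- For $f\in\mathcal P$, they are the planned policy, the optimal value in the model $f$, and the squared Hellinger distance between $f_h$ and $P^\star_h$.

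Fix an accuracy $\varepsilon\in(0,1]$.

**Assumption 3 (generalized eluder coefficient at most $d$).** Take any $w^1,\dots,w^K\in\mathcal W$ and any hypotheses $f^1,\dots,f^K$, with associated policies $\pi^k$. Then for every $\mu>0$,
$$\sum_k\big(V(f^k;w^k)-V^{\pi^k}_{w^k}\big)\le\frac\mu2\sum_k\mathcal E_k(f^k;w^k)+\frac d{2\mu}+\sqrt{dHK}+\varepsilon K,$$
where $\mathcal E_k(f;w)=\sum_{i=1}^{k-1}\mathbb E_{\pi^i}\sum_hD_h(f;w)(s_h,a_h)$.

For $m=1$ these are the assumptions of [1]. Throughout the paper,
$$\kappa=\frac{H^2\log A}{m},\qquad \Phi=\min\{H,\ \sqrt\kappa,\ \kappa+\sqrt{\kappa\Delta}\}.$$

## 4 The Imitation Floor

The lower bounds have a free integer parameter $C\ge1$, which counts contexts.

**Definition 1.** A *hard family with gap $\gamma$* is a set of finite imitation problems that share known classes $\mathcal R,\mathcal Q,\mathcal P$ and have two properties.

1. Every member satisfies Assumptions 1–3 in both settings. The model-based coefficient is $0$, and $\log|\mathcal P_h|\le CH\log A$.
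2. Every algorithm with $N\le C/4$ and $K<\frac14\max\{C,A^{\lfloor H/4\rfloor}\}$ has expected imitation gap at least $\gamma$ on some member.

The algorithm may use unlimited computation, and its output may be randomized and history-dependent.

**Theorem 1 (the standard assumptions do not suffice).** Let $H\ge4$ and $A\ge2$, and let $b$ be an integer with $1\le b\le\min\{m,\log_2A\}$. For every $C$ there is a hard family with gap $\frac{H}{192}\sqrt{b/m}$. It has
$$|\mathcal R_h|\le2m,\qquad\log|\mathcal Q_h|\le3mH,$$
and model-free coefficient $O(Hb\log(2KHb))$. When $m=1$, its experts are optimal and its gap is at least $H/32$.

**Theorem 2 (near-optimal experts).** Let $H\ge16$, $2m\le A^{H/32}$ and $\Delta\in[0,H]$. For every $C$ there is a hard family with $\Delta$-optimal experts and gap $c\,\Phi$, where $c>0$ is absolute. It obeys the same bounds on $|\mathcal R_h|$ and $|\mathcal Q_h|$, and its model-free coefficient is $O(H^4m^3\log(2KHm))$.

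The obstruction is not special to the reward classes used in these proofs.

**Proposition 1 (every nonconvex class).** Let $X$ be finite and $\mathcal F\subseteq[0,1]^X$. Suppose an average $\bar f$ of finitely many members of $\mathcal F$ has sup-distance at least $\gamma_0$ from every $m$-average. For $H\ge4$ and every $C$, there is a hard family with gap $\gamma_0H/32$ whose reward class is obtained from $\mathcal F$ through the fixed affine heads $\frac12\pm\frac12(f(x)-\bar f(x))$. Its model-free coefficient and the covering numbers of $\mathcal R_h$ and $\mathcal Q_h$ are bounded independently of $C$.

All proofs are in Appendix A.

**Remark 1.** No model-free parameter grows with $C$. Hence no sample bound polynomial in these parameters can give a smaller gap. In the model-based setting, a smaller gap requires exponentially many interactions or $\Omega(\max_h\log|\mathcal P_h|/(H\log A))$ demonstrations. This excludes guarantees like those of [1], in which the number of demonstrations is governed by the reward class.

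**Remark 2.** In each family, $Q^{\star,w}$ is the same for all members, for every $w\in\mathcal W$. Thus all the RL problems can be solved with no data, while imitation remains hard. For $m=1$ in Theorem 1, the expert can be taken optimal at every state, so its Q-function is realizable and expert queries would suffice by [10]. Interaction with the environment cannot replace those queries.

## 5 Ensemble Optimization-based Adversarial Imitation Learning

### 5.1 Algorithm Description

Both algorithms maintain a distribution over rewards and give the policy learner an average of $m$ draws from it.

#### 5.1.1 Policy Update

We keep the policy step of [1]. The buffer starts with one arbitrary rollout $\tau^0$. Given $w^k$ and $\tau^0,\dots,\tau^{k-1}$, the step chooses $f^k$ to minimize
$$\mathrm{Fit}^k(f)-\lambda V(f;w^k)$$
and returns the associated policy $\pi^k$. Minimizers are chosen by a fixed rule.

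In the model-based setting, $\mathrm{Fit}^k$ is the negative log-likelihood of the buffer. In the model-free setting,
$$\mathrm{Fit}^k(f)=\sum_h\Big[E_h(f_h,f_{h+1})-\inf_{g\in\mathcal Q_h}E_h(g,f_{h+1})\Big],$$
where $E_h(g,f_{h+1})=\sum_{i<k}\big((g-w^k_h)(s^i_h,a^i_h)-\max_af_{h+1}(s^i_{h+1},a)\big)^2$.

#### 5.1.2 Reward Update for Arbitrary Experts

**Algorithm 1.** For $k=1,\dots,K$:

1. For each $h$, obtain a distribution $p^k_h$ on $\mathcal R_h$ from an online learner. Call its mean $\bar w^k_h$.
2. Independently for each $h$, let $w^k_h$ be the average of $m$ independent draws from $p^k_h$.
3. Run the policy step on $w^k$ and roll out $\pi^k$ to obtain $\tau^k$.
4. Give the online learner the loss $\mathcal L^k(r)=r(\tau^k)-\widehat V^E_r$.

Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

The relevant regret is now that of the means. Let $\bar\varepsilon^r\ge0$ satisfy
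$$\sup_{r\in\mathcal R}\frac1K\sum_k\big(\mathcal L^k(\bar w^k)-\mathcal L^k(r)\big)\le\bar\varepsilon^r$$
for every loss sequence. This is the quantity that randomized online learners control over nonconvex classes. If $p^k_h$ is the law of a freshly perturbed leader [15], each ensemble member costs one offline optimization.

#### 5.1.3 Reward Update for Near-Optimal Experts

Optimality of the expert is a property of the whole reward sequence, so the second algorithm draws whole sequences. It also credits each candidate with the return it would have received as a member of the ensemble.

Let $\mathcal C_h\subseteq\mathcal R_h$ be a minimal $(\varepsilon/H)$-cover in sup norm, and let $\mathcal C=\prod_h\mathcal C_h$. Set
$$\eta=\varepsilon/H^2,\qquad \beta=\min\Big\{\tfrac12,\ \max\{\sqrt{\kappa/\Delta},\ \varepsilon/H\}\Big\},$$
with $\beta=\frac12$ when $\Delta=0$.

**Algorithm 2.** Start with $p^1$ uniform on $\mathcal C$. For $k=1,\dots,K$:

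1. Draw $r^{k,1},\dots,r^{k,m}$ independently from $p^k$, and let $w^k$ be their average.
2. Run the policy step on $w^k$ and roll out $\pi^k$ to obtain $\tau^k$.
3. Let $\pi^k[w]$ be the policy that this round's step would return on $w$. For a fresh ensemble $w=\frac1m\sum_jr^j$ from $p^k$, compute
$$\rho_k(r)=\frac{\Pr(\pi^k[w]\text{ agrees with all actions of }\tau^k\mid r^1=r)}{\Pr(\pi^k[w]\text{ agrees with all actions of }\tau^k)}.$$
4. Set $p^{k+1}(r)\propto p^k(r)e^{-\eta\mathcal L^k(r)}$, where
$$\mathcal L^k(r)=\min\{\rho_k(r),2\}\,r(\tau^k)-\widehat V^E_r-\frac H{2\beta}\big(1-\rho_k(r)\big)_+^2.$$

Output the uniform mixture $\bar\pi$.

Computing $\rho_k$ requires neither further episodes nor knowledge of $P^\star$.

### 5.2 Theoretical Analysis

The policy learner can exploit the sampling error of the ensemble. The next lemma limits how much it can do so.

**Lemma 1.** Conditionally on the demonstrations and all earlier rounds, the mutual information between the draws of round $k$ and $\tau^k$ is at most $H\log A$.

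Write $\mathcal N_\alpha$ for the sup-norm covering number at scale $\alpha$, applied to log-probabilities in the case of $\mathcal P_h$. For a large absolute constant $c_0$, define
$$\Lambda_R=\log\big(2\max_h|\mathcal C_h|\big),\qquad
\Lambda=\begin{cases}c_0H^4\log\big(2KH\max_h\mathcal N_{1/K}(\mathcal Q_h)\big)&\text{model-free},\\ c_0H\log\big(2KH\max_h\mathcal N_{1/K}(\mathcal P_h)\big)&\text{model-based}.\end{cases}$$
From now on we take $d\ge1$.

**Theorem 3 (arbitrary experts).** Suppose Assumptions 1–3 hold. Put $\kappa_*=\min\{\kappa,Hd/m\}$ in the model-free setting and $\kappa_*=\kappa$ in the model-based setting. Run Algorithm 1 with $\lambda=(\varepsilon+\sqrt{\kappa_*})K/d$. If
$$N\ge H^2\Lambda_R/\varepsilon^2,\qquad K\ge d\Lambda/\varepsilon^2,$$
then its expected imitation gap is $O(\varepsilon+\bar\varepsilon^r+\sqrt{\kappa_*})$. Exponential weights on each $\mathcal C_h$ achieves $\bar\varepsilon^r\le4\varepsilon$ once $K\ge H^2\Lambda_R/\varepsilon^2$.

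**Theorem 4 (near-optimal experts).** Suppose Assumptions 1–3 hold in either setting and the expert is $\Delta$-optimal. Run Algorithm 2 with $\lambda=\varepsilon K/d$. If
$$N\ge H^2\Lambda_R/\varepsilon^2,\qquad K\ge(d\Lambda+H^3\Lambda_R)/\varepsilon^2,$$
then its expected imitation gap is $O(\varepsilon+\kappa+\sqrt{\kappa\Delta})$.

Theorems 2–4 together give the main result.

**Corollary 1.** For $H\ge16$ and $2m\le A^{H/32}$, the imitation floor is $\Theta(\Phi)$. In this range, and for $\varepsilon$ below an absolute constant, the ensemble size that is necessary and sufficient for gap $\varepsilon$ is
$$m=\Theta\Big(H^2\log A\cdot\frac{\varepsilon+\min\{\Delta,1\}}{\varepsilon^2}\Big).$$

**Remark 3.** This size depends on neither the state space nor the complexity of $\mathcal R$. The demonstration bound has the same order as in [1] and does not involve $m$. The interaction bound can depend on $m$ through $\mathcal Q$ and $d$, which must now accommodate averages.

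**Remark 4.** The term $\sqrt{Hd/m}$ in Theorem 3 applies to continuous actions. Theorem 1, with $b$ of order $d/H$ up to a logarithm, shows that it is tight. No such term is possible in the model-based setting, because the hard families have model-based coefficient $0$.

## 6 Conclusion

Solving RL for every reward in a nonconvex class does not suffice for imitation. Solving it for averages of $m$ rewards does, once $m$ exceeds a threshold that we have determined up to constants.

Two questions remain. Algorithm 2 is a statistical construction that needs a bound on $\Delta$, and we do not know a computationally efficient version. We also do not know whether its fast rate has an analogue for continuous actions.

## References

[1] T. Xu, Z. Zhang, Z. Chen, R. Chen, Y. Sun, Y. Yu. Adversarial imitation learning with general function approximation: Theoretical analysis and practical algorithms. IEEE TPAMI; arXiv:2605.01778, 2026.

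[2] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[3] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[4] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[5] L. Shani, T. Zahavy, S. Mannor. Online apprenticeship learning. AAAI, 2022.

[6] T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. UAI, 2023.

[7] L. Viano, S. Skoulakis, V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. ICML, 2024.

[8] S. Li, D. Zhou, W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. ICLR, 2026.

[9] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

[10] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

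[11] N. Joshi et al. Learning to answer from correct demonstrations. Preprint, 2025.

[12] Y. Li, C. Zhang. On efficient online imitation learning via classification. NeurIPS, 2022.

[13] Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS, 2023.

[14] H. Zhong et al. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. Preprint, 2022.

[15] A. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.

[16] T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

[17] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.

[18] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

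[19] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[21] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Apply the chain rule along $\tau^k$. Given the preceding states and actions, the next state is independent of the draws and contributes no information. Each of the $H$ actions contributes at most $\log A$. ∎

### A.2 Proof of Theorem 1

We use three lemmas, which are proved in A.7–A.9. The first hides a good policy behind a lock that no reward in $\mathcal W$ gives any reason to open.

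**Lemma 2 (lock).** Let $H\ge4$. Let $G$ be a finite MDP with a possibly random initial state and horizon $1\le H_0\le H-2-\lfloor H/4\rfloor$. Suppose a product class $\mathcal R$ on $G$, rewards $g^1,\dots,g^n\in\mathcal R$ and a number $u\in[0,H_0]$ satisfy the following in $G$.

- **(G1)** $V^\star_w\ge u$ for all $w\in\mathcal W$.
- **(G2)** $\frac1n\sum_jV^\pi_{g^j}\le u-\gamma$ for all policies $\pi$.
- **(G3)** $V^\star_{g^j}\le u+\Delta$ for all $j$.

Then, for every $C$, the MDP $G$ embeds in a hard family with gap $\gamma/4$, with $\Delta$-optimal experts, and with $\mathcal Q_h=\{Q^{\star,w}_h:w\in\mathcal W\}$.

**Lemma 3 (coefficient).** In Lemma 2, suppose all randomness of $G$ comes from a variable $\omega$ whose law does not depend on the policy. Suppose that for each $\omega$ and each step $h$ of $G$ there are features $\phi(s,a)\in\{0,1\}^M$ with the following property. On the pairs reachable given $\omega$, every difference of two members of $\mathcal Q_h$ equals $\langle\vartheta,\phi\rangle$ with $\|\vartheta\|_\infty\le2H$, and it varies by at most $R$, where $R\ge1$. Then the model-free coefficient is $O(HR^2M\log(2KHM))$.

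The third lemma shows that a few bits suffice to favor any given half of $2m$ rewards. Place the indices $1,\dots,2m$ on a cycle by a uniformly random permutation $\sigma$. Fix positive integers $B,t$ with $Bt\le m$, and put $p=Bt/(2m)$.

From a starting position, cut the next $2Bt$ positions into $2B$ consecutive groups of size $t$. A *selection* $U$ is the set of indices in $B$ of these groups, so $|U|=2mp$. It is *paired* if it starts at the first position and takes one group from each of the $B$ consecutive pairs.

A rule $U(\sigma,J)$ *protects with advantage $\chi$* if, for every $J\subset[2m]$ of size $m$,
$$\Pr(j\in U)=p-\chi\quad(j\in J),\qquad\Pr(j\in U)=p+\chi\quad(j\notin J).$$

**Lemma 4 (selection).** (a) Some paired rule has advantage $\chi\ge B\sqrt t/(8m)$. (b) If $t=1$, some rule has advantage $\chi=p$.

We now prove the theorem. Let $H_0=H-2-\lfloor H/4\rfloor\ge H/4$, $B=b$ and $t=\lfloor m/b\rfloor\ge m/(2b)$. At each step of $G$, the state is a fresh random permutation. The action encodes $b$ bits, which specify a paired selection $U$. Define
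$$g^j_h=\mathbf 1\{j\notin U\},\qquad\mathcal R_h=\{g^j_h:j\in[2m]\}.$$
Lemma 4(a) gives $\chi\ge\frac1{12}\sqrt{b/m}$. Put $u=H_0(1-p+\chi)$.

Each $w_h\in\mathcal W_h$ involves at most $m$ indices. Protecting an $m$-set that contains them earns $1-p+\chi$ in expectation, so (G1) holds. Every action has average reward $1-p$ over $j$, so (G2) holds with $\gamma=H_0\chi$. Condition (G3) holds with $\Delta=H$. Lemma 2 therefore gives gap $H_0\chi/4\ge\frac H{192}\sqrt{b/m}$.

For $m=1$, the paired rule can always select the index outside $J$, so $\chi=p=\frac12$. Then $u=H_0$, (G3) holds with $\Delta=0$, and the gap is $H_0/8\ge H/32$.

Counting multisets gives $|\mathcal W_h|\le\binom{3m-1}m\le8^m$, so $\log|\mathcal Q_h|\le3mH$. In $G$, the function $Q^{\star,w}_h$ is $w_h$ plus a constant, and $w_h$ is affine in the $b$ bits once the permutation is fixed. Lemma 3 applies with $M=b+1$ and $R=2$. ∎

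### A.3 Proof of Theorem 2

The construction has two parts. A long sequence of actions selects a small set of rewards to harm, while sparing the members of the ensemble. A sequence of bets then exploits ensembles whose members change from step to step. The bets cancel exactly under each true reward.

**Construction.** Let $L=\lfloor H/8\rfloor$, $b_0=\lfloor\log_2A\rfloor$ and $H_0=4L$. Each action encodes $b_0$ bits. Our hypotheses give $Lb_0\ge\frac H{32}\log_2A\ge\log_2(2m)$. We use two kinds of selections.

- The *main* selection has $B=\min\{m,\lfloor Lb_0/2\rfloor\}$ and a group size $t$ chosen below. Its parameters are $p,\chi$.
- A *bet* is a paired selection with $b=\min\{m,b_0\}$ pairs and group size $\lfloor m/b\rfloor$. Its parameters are $p'$ and $\chi'\ge\frac1{12}\sqrt{b/m}$.

Put $\zeta=\min\{1,\chi'/\chi\}$. The initial state of $G$ reveals a uniform permutation $\sigma$ and an independent uniform shift $\nu\in\mathbb Z_L$. Later states also record all actions taken. There are four phases of $L$ steps each.

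1. The first $\lceil\log_2(2m)\rceil$ bits specify a starting position. Rewards are zero.
2. The first $2B$ bits mark groups. If exactly $B$ are marked, $U$ is their union. Otherwise $U=[2m]$. Rewards are zero.
3. At step $i\in\mathbb Z_L$, the action specifies a bet $U_i$. Reward $j$ pays $\frac12\big(\zeta\mathbf 1\{j\notin U\}+\mathbf 1\{j\notin U_i\}\big)$.
4. At step $i+\nu\in\mathbb Z_L$, reward $j$ pays $\frac12\mathbf 1\{j\in U_i\}$.

This defines $g^1,\dots,g^{2m}$. Let $\mathcal R_h=\{g^j_h:j\in[2m]\}$ and
$$u=\tfrac L2\big(1+\zeta(1-p+\chi)\big).$$

**Conditions (G2) and (G3).** On every trajectory, $g^j(\tau)=\frac L2(1+\zeta\mathbf 1\{j\notin U\})$ and $|U|\ge2mp$. Thus (G2) holds with
$$\gamma=\tfrac L2\zeta\chi=\tfrac L2\min\{\chi,\chi'\},$$
and (G3) holds whenever $\frac L2(p-\chi)\le\Delta$.

**Condition (G1).** Fix $w\in\mathcal W$. Let $q_i$ be its probability vector on $[2m]$ at step $i$ of phase 3. Let $J_i$ be an $m$-set containing the indices it uses at step $i$ of phase 4. Put
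$$x=L^{-2}\sum_{i,i'}q_i(J_{i'}^c).$$
Consider the policy that draws $i_0$ uniformly, protects $J_{i_0}$ in the main selection, and protects $J_{i+\nu}^c$ in bet $i$.

The terms involving $U$ have expected total $\frac L2\zeta(1-p+\chi-2\chi x)$. Given $\nu$, the two terms involving $U_i$ have expected total
$$\tfrac12\big(1-p'+\chi'-2\chi'q_i(J_{i+\nu})\big)+\tfrac12(p'+\chi')=\tfrac12+\chi'q_i(J^c_{i+\nu}).$$
Summing over $i$ and averaging over $\nu$, the value of the policy is $u+Lx(\chi'-\zeta\chi)\ge u$.

**Choice of $t$.** We always have $L\chi'\gtrsim\min\{H,\sqrt\kappa\}\ge\Phi$. It remains to obtain $L\chi\gtrsim\Phi$ together with (G3).

Suppose first that $\kappa\ge1$ or $\kappa\ge\Delta$, so that $\Phi\le\min\{H,2\kappa\}$. Take $t=1$ and use Lemma 4(b). Then $\chi=p$, so the expert is optimal, and $L\chi=LB/(2m)\gtrsim\min\{H,\kappa\}$.

Otherwise, let $\Delta'=\min\{\Delta,1\}>\kappa$, so that $\Phi\le2\sqrt{\kappa\Delta'}$. Now $m>H^2\log A$, so $B=\lfloor Lb_0/2\rfloor$ and $\kappa\lesssim LB/m\le\kappa$. Take $t=\lfloor\Delta'/\kappa\rfloor$. Then $LBt/m\le\Delta'\le1$, which gives both $Bt\le m$ and $Lp/2\le\Delta$. Lemma 4(a) yields
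$$L\chi\ge\frac{LB\sqrt t}{8m}\gtrsim\sqrt{\kappa\Delta'}.$$
In both cases, Lemma 2 gives gap $c\,\Phi$.

**Complexity.** The class sizes are bounded as in A.2. Fix $\omega=(\sigma,\nu)$. For a state-action pair, let $z$ be the starting-position bits entered so far, and let $y$ be the number of groups marked so far. Let $v$ collect the marking and betting bits, with unplayed bits set to zero.

The main selection and the bets contribute additively and can be optimized separately. Groups already marked and bets already placed contribute affinely in $v$. The best completion of the marking, and whether a valid completion exists, depend only on $(z,y)$.

Hence, for fixed $(z,y)$, the function $Q^{\star,w}_h$ is affine in $v$ with coefficients bounded by $H$. Take as features the one-hot vector of $(z,y)$ tensored with $(1,v)$. Their dimension is at most $4m(2B+1)(1+2B+Lb)=O(Hm^3)$. Lemma 3 with $R=2H$ gives the stated coefficient. ∎

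### A.4 Proof of Proposition 1

Let $G$ have one state per step, horizon $H_0=H-2-\lfloor H/4\rfloor$, and actions $(x,y)\in X\times\{\pm1\}$. Let $\mathcal R_h$ consist of the rewards $\frac12+\frac y2(f(x)-\bar f(x))$ for $f\in\mathcal F$. Write $\bar f=\frac1n\sum_jf_j$, and let $g^j$ use $f_j$ at every step.

Every $m$-average has an action worth at least $(1+\gamma_0)/2$. Every action has average reward $\frac12$ over $j$. So Lemma 2 applies with $u=H_0(1+\gamma_0)/2$ and $\gamma=H_0\gamma_0/2$.

Lemma 3 applies with one-hot action features. The rewards and Q-functions do not depend on the context, so their covering numbers do not depend on $C$. ∎

### A.5 Proof of Theorem 3

We first record two estimates that are also used in A.6.

By Hoeffding's lemma and the maximal inequality on each $\mathcal C_h$,
$$\mathbb E\sup_{r\in\mathcal R}|\widehat V^E_r-V^E_r|\le2\varepsilon+H\sqrt{\Lambda_R/(2N)}\le3\varepsilon.\tag{1}$$
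By linearity, the same bound holds over averages of rewards.

Next let $\lambda=\xi K/d$ with $\xi\ge\varepsilon$. Add Lemma 5 (stated in A.10), summed over $k$, to Assumption 3 with $\mu=1/\lambda$. The terms $\mathcal E_k$ cancel, and the failure event costs at most $H/K$. Since $K\ge d\Lambda/\varepsilon^2$ and $\Lambda\ge H$,
$$\frac1K\sum_k\mathbb E\big[V^\star_{w^k}-V^{\pi^k}_{w^k}\big]\le\frac\Lambda\lambda+\frac{\lambda d}{2K}+\sqrt{\frac{dH}K}+\varepsilon+\frac HK\le5\xi.\tag{2}$$

Now take $\xi=\varepsilon+\sqrt{\kappa_*}$. Apply the regret bound to $r^{\rm true}$ and take expectations. The mean $\bar w^k$ is fixed before $\tau^k$ is drawn, and $\mathbb EV^E_{\bar w^k}=\mathbb EV^E_{w^k}\le\mathbb EV^\star_{w^k}$. Together with (1), this gives
$$\mathbb E\big[V^E_{r^{\rm true}}-V^{\bar\pi}_{r^{\rm true}}\big]\le\bar\varepsilon^r+3\varepsilon+\frac1K\sum_k\mathbb E\big[V^\star_{w^k}-V^{\pi^k}_{\bar w^k}\big].\tag{3}$$
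We bound the last term in two ways.

**Using the number of actions.** Condition on the past. For a fixed trajectory $\tau$, the quantity $(w^k-\bar w^k)(\tau)$ is a sum of $mH$ independent centered terms, each with range at most $1/m$. It is therefore sub-Gaussian with variance proxy $H/(4m)$. Lemmas 1 and 6 give
$$\mathbb E\big[V^{\pi^k}_{w^k}-V^{\pi^k}_{\bar w^k}\big]=\mathbb E(w^k-\bar w^k)(\tau^k)\le\sqrt{\kappa/2}.$$
By (2), the last term of (3) is at most $5\xi+\sqrt{\kappa/2}$. This settles the case $\kappa_*=\kappa$.

**Using the model-free coefficient.** Suppose $\kappa_*=Hd/m$. For the analysis, draw a second ensemble $\tilde w^k$ independently from the same distributions as $w^k$. Then $\mathbb EV^{\pi^k}_{\tilde w^k}=\mathbb EV^{\pi^k}_{\bar w^k}$.

Neither the greedy policy of $f^k$ nor its predicted value depends on the reward. We may therefore apply Assumption 3 to the pairs $(f^k,\tilde w^k)$. Changing the reward shifts the Bellman error by $w^k_h-\tilde w^k_h$, so
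$$\mathcal E_k(f^k;\tilde w^k)\le2\mathcal E_k(f^k;w^k)+2\Gamma_k,\qquad\Gamma_k=\sum_{i=1}^{k-1}\mathbb E_{\pi^i}\sum_h(w^k_h-\tilde w^k_h)^2.$$
The earlier policies are fixed before either ensemble is drawn, so $\mathbb E\Gamma_k\le(k-1)H/(2m)$.

Take $\mu=1/(2\lambda)$ and add Lemma 5. The terms $\mathcal E_k(f^k;w^k)$ cancel again. The last term of (3) is thus at most
$$\frac\Lambda\lambda+\frac{KH}{8\lambda m}+\frac{\lambda d}K+\sqrt{\frac{dH}K}+\varepsilon+\frac HK\le4\varepsilon+\frac{Hd}{8m\xi}+\xi\le6\xi.$$

Finally, run exponential weights on each $\mathcal C_h$ with step size $\varepsilon/H$. The per-step losses lie in $[-1,1]$. Lemma 7, summed over $h$, and the covering error give $\bar\varepsilon^r\le H^2\Lambda_R/(\varepsilon K)+3\varepsilon\le4\varepsilon$. ∎

### A.6 Proof of Theorem 4

Let $\mathbb E_k$ condition on the demonstrations and all earlier rounds. Transition probabilities cancel in likelihood ratios. Hence $\rho_k(r)$ is the density of the law of $\tau^k$ given $r^{k,1}=r$, relative to its law without this conditioning.

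Put $\psi(x)=x\log x-x+1$. The ensemble members are independent and enter the policy symmetrically. Mutual information is superadditive over independent variables, so Lemma 1 gives
$$\mathbb E_k\langle p^k,\psi(\rho_k)\rangle=I(r^{k,1};\tau^k)\le\frac{H\log A}m=\frac\kappa H.\tag{4}$$

We use two inequalities for $x\ge0$:
$$(1-x)_+^2\le2\psi(x),\qquad(x-2)_+\le\psi(x).$$
The first holds because $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$ on $(0,1]$. The second holds because $\psi\ge0$ and $\psi(x)-x+2$ has minimum $3-e>0$.

**The learner's loss.** By symmetry,
$$\mathbb E_k\sum_rp^k(r)\rho_k(r)r(\tau^k)=\mathbb E_kr^{k,1}(\tau^k)=\mathbb E_kV^{\pi^k}_{w^k}.$$
By (4), clipping $\rho_k$ at $2$ lowers this by at most $\kappa$. The last term of $\mathcal L^k$ subtracts at most $\kappa/\beta$ in expectation. Using (1), and (2) with $\xi=\varepsilon$, we obtain
$$\frac1K\sum_k\mathbb E\langle p^k,\mathcal L^k\rangle\ge-8\varepsilon-\kappa-\kappa/\beta.\tag{5}$$

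**The comparator's loss.** Let $\tilde r\in\mathcal C$ cover $r^{\rm true}$. Then $\tilde\Delta:=V^\star_{\tilde r}-V^E_{\tilde r}\le\Delta+2\varepsilon$. Along $\tau^k$, define
$$X_h=\max_aQ^{\star,\tilde r}_h(s_h,a)-Q^{\star,\tilde r}_h(s_h,a_h)\ge0,\qquad X=\sum_hX_h.$$
For any policy, or mixture of policies, telescoping gives $\mathbb E_\pi X=V^\star_{\tilde r}-V^\pi_{\tilde r}$. The same identity started at step $h$ shows that $\sum_{h'\ge h}X_{h'}$ has mean at most $H$ given the history through $a_h$. Therefore
$$\mathbb E_kX^2\le2\,\mathbb E_k\sum_hX_h\sum_{h'\ge h}X_{h'}\le2H\,\mathbb E_kX.$$

Write $\rho=\rho_k(\tilde r)$. Since $(1-\rho)X\le\frac\beta{2H}X^2+\frac H{2\beta}(1-\rho)_+^2$, we get
$$\mathbb E_k[\rho X]\ge(1-\beta)\mathbb E_kX-\frac H{2\beta}\mathbb E_k(1-\rho)_+^2.$$
Weighting by $\rho$ produces the trajectory law of a mixture of policies. Hence $\mathbb E_k[\rho\,\tilde r(\tau^k)]=V^\star_{\tilde r}-\mathbb E_k[\rho X]$. Clipping only lowers the loss, so
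$$\mathbb E_k\mathcal L^k(\tilde r)\le V^\star_{\tilde r}-\widehat V^E_{\tilde r}-(1-\beta)\mathbb E_kX.$$
Let $g=\mathbb E[V^E_{\tilde r}-V^{\bar\pi}_{\tilde r}]$. The average of $\mathbb EX$ over the rounds is $\tilde\Delta+g$. Thus
$$\frac1K\sum_k\mathbb E\mathcal L^k(\tilde r)\le\beta\tilde\Delta-(1-\beta)g.\tag{6}$$

**Regret.** Since $\varepsilon/H\le\beta\le\frac12$, we have $\eta\mathcal L^k\ge-\eta H/\beta\ge-1$. Also $(\mathcal L^k)^2\le8H^2+H^2\psi(\rho_k)/\beta^2$. By (4),
$$\eta\,\mathbb E\langle p^k,(\mathcal L^k)^2\rangle\le8\varepsilon+\kappa/\beta.$$
We have $\log|\mathcal C|\le H\Lambda_R$ and $K\ge H^3\Lambda_R/\varepsilon^2$. Lemma 7 therefore bounds the expected average regret by $9\varepsilon+\kappa/\beta$. Combining this with (5) and (6) gives
$$(1-\beta)g\le\beta\tilde\Delta+17\varepsilon+\kappa+2\kappa/\beta.$$
The choice of $\beta$ ensures $\beta\Delta\le\sqrt{\kappa\Delta}+\varepsilon$ and $\kappa/\beta\le2\kappa+\sqrt{\kappa\Delta}$. The expected imitation gap is at most $g+2\varepsilon$, which proves the theorem. ∎

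### A.7 Proof of Lemma 2

**Construction.** Let $\ell=H-2-H_0\ge\lfloor H/4\rfloor$. A member of the family is indexed by a true reward $g^j$ and by secret words $\theta=(\theta_c)_{c\le C}$ in $\mathcal A^\ell$. States are layered by step.

- Step 1 leads to a uniformly random context $c\in[C]$.
- During the next $\ell$ steps, the state records $c$ and the actions taken.
- The next state is *open* if those actions spell $\theta_c$, and *closed* otherwise.
- At *open*, the last action in the tie-breaking order leads to a *safe* chain. This chain pays $u/H_0$ per step under every reward. All other actions at these two states lead into $G$.

Rewards are zero during the first $\ell+2$ steps. The expert spells $\theta_c$ and enters the safe chain. Its value is $u$, so it is $\Delta$-optimal by (G3). Its behavior at states it never visits is irrelevant.

**Assumptions.** Let $\mathcal P$ contain the transitions for all $\theta$. Only one step is unknown, so $\mathcal P$ is a product class and $\log|\mathcal P_h|\le C\ell\log A$.

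By (G1), *open* and *closed* have the same optimal value for each $w\in\mathcal W$. Hence $Q^{\star,w}$ does not depend on $\theta$. Planning in any model of $\mathcal P$ then gives a truly optimal policy and its correct value. The model-based coefficient is therefore $0$.

The class $\mathcal Q_h=\{Q^{\star,w}_h:w\in\mathcal W\}$ is known and realizable. It is complete because $\mathcal W$ is a product:
$$\mathcal T^w_hQ^{\star,w'}_{h+1}=Q_h^{\star,w''},$$
where $w''$ is $w'$ with its $h$-th component replaced by $w_h$.

**Hardness.** Draw $\theta$ and $j$ uniformly and independently. All data are independent of $j$. Regard a rollout of the output policy as episode $K+1$. By (G2), the expected gap is at least $\gamma$ times the probability that this episode reaches *closed*. We show that this probability is at least $\frac14$.

Suppose $K<C/4$. With probability at least $\frac12$, the last context has appeared in no demonstration and no earlier episode. Its word is then still uniform, so the policy misses it with probability at least $\frac12$.

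Suppose instead that $K<A^\ell/4$, which implies $K+1\le A^\ell/2$. The last context appears in the demonstrations with probability at most $\frac14$. Consider a modified run in which every other context always leads to *closed*. That run is independent of the secret words of those contexts. So it spells one of them in its own context with probability at most $(K+1)/A^\ell\le\frac12$. The real and modified runs agree until this happens. The real run thus reaches *closed* in episode $K+1$ with probability at least $\frac14$.

Some member of the family attains at least the average gap. ∎

### A.8 Proof of Lemma 3

By (G1) and the tie-breaking order, every greedy policy enters $G$. By completeness, each Bellman error $e^k_h=f^k_h-\mathcal T_h^{w^k}f^k_{h+1}$ is a difference of two members of $\mathcal Q_h$. Before $G$, it is constant on the pairs that greedy policies visit. So the feature hypothesis holds at those steps with a constant feature.

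Include the context in $\omega$, and fix $\omega$ and $h$. Each $\pi^k$ then visits a single pair, with feature $\phi_k$. Define
$$S_k=\sum_{i<k}e^k_h(\phi_i)^2,\qquad\Sigma_k=\frac I{4H^2M}+\sum_{i<k}\phi_i\phi_i^\top,\qquad v_k=\min\{1,\phi_k^\top\Sigma_k^{-1}\phi_k\}.$$
For $k\ge2$ we claim that
$$|e^k_h(\phi_k)|\le\sqrt{v_k}\big(\sqrt{S_k}+R\big).$$
If $v_k<1$, this follows from Cauchy–Schwarz, since $\vartheta^\top\Sigma_k\vartheta\le S_k+1$. If $v_k=1$, it follows from $|e^k_h(\phi_k)|\le|e^k_h(\phi_1)|+R$.

The elliptical potential lemma [21, Lemma 11] gives $\sum_kv_k\le\Omega:=2M\log(1+4KH^2M)$. Hence, for every $\mu>0$,
$$\sum_{k\ge2}|e^k_h(\phi_k)|\le\frac\mu2\sum_kS_k+\frac\Omega{2\mu}+R\sqrt{K\Omega}.$$

For a greedy policy, $V(f^k;w^k)-V^{\pi^k}_{w^k}=\sum_h\mathbb E_{\pi^k}e^k_h$. This quantity is at most $H$ for $k=1$. Averaging over $\omega$ and summing over $h$ proves Assumption 3 with $d=4HR^2\Omega$. ∎

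### A.9 Proof of Lemma 4

Both rules choose positions using only the set of positions occupied by $J$. Given that set, the indices of $J$ are uniformly arranged inside it, and the other indices are uniformly arranged outside it. Since $|U|=2mp$, such a rule protects with advantage $\chi=p-\mathbb E|U\cap J|/m$.

**(a)** From each pair, choose the group with fewer indices of $J$. Let $Z$ be the difference of the two counts in one pair. Each count has mean $t/2$, so $\chi=B\,\mathbb E|Z|/(2m)$.

Let $c_x$ equal $1$ on the first group, $-1$ on the second, and $0$ at all other positions. Generate the positions of $J$ by drawing a uniform perfect matching and picking one end of each edge with a fair coin. Since $\sum_xc_x=0$,
$$Z=\tfrac12\sum_{\{x,y\}}\epsilon_{xy}(c_x-c_y),$$
where the sum is over the edges and the signs $\epsilon_{xy}$ are independent.

Given the matching, the variance of $Z$ is $Y=\frac14\sum(c_x-c_y)^2\le t$. Also $\mathbb EY\ge t/2$, because $\mathbb E[c_xc_y]\le0$ for a uniform pair of distinct positions. The conditional fourth moment of $Z$ is at most $3Y^2$. Hölder's inequality then gives
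$$\mathbb E|Z|\ge\mathbb E\sqrt{Y/3}\ge\frac{\mathbb EY}{\sqrt{3t}}\ge\frac{\sqrt t}4.$$

**(b)** Averaged over starting positions, a window of length $2B$ contains $B$ indices outside $J$. Some window therefore contains at least $B$ of them. Selecting $B$ of these gives $U\cap J=\emptyset$. ∎

### A.10 Technical Lemmas

**Lemma 5 (from [1, Lemmas 5–7]).** Under Assumption 2, let $w^k\in\mathcal W$ be chosen in any way before episode $k$. With probability at least $1-1/K$, the policy step satisfies, for all $k\le K$,
$$V^\star_{w^k}-V(f^k;w^k)\le\frac{\Lambda-\frac12\mathcal E_k(f^k;w^k)}\lambda.$$

This inequality is derived in the proofs of Lemmas 3 and 4 of [1]. Those derivations hold uniformly over the reward class and do not use the rule that chooses the rewards. We apply them to $\mathcal W$ at covering scale $2/K$, and drop the term for $\tau^0$, which only weakens the bound.

The model-free bound in [1] also contains $\mathcal N_{2/K}(\mathcal W_h)$. This is at most $\mathcal N_{1/K}(\mathcal Q_h)$, because $w_h\mapsto\mathcal T^w_hQ_{h+1}$ embeds $\mathcal W_h$ isometrically in $\mathcal Q_h$ for any fixed $Q_{h+1}$.

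**Lemma 6 ([19]).** Suppose that, for every fixed $y$, the variable $F(W,y)$ is centered and sub-Gaussian with variance proxy $\sigma^2$. Then, for any $Y$ jointly distributed with $W$,
$$\mathbb EF(W,Y)\le\sqrt{2\sigma^2I(W;Y)}.$$

**Lemma 7 (exponential weights).** Let $p^k(r)\propto\exp(-\eta\sum_{i<k}\mathcal L^i(r))$ on a finite set $\mathcal C$, and suppose $\eta\mathcal L^k\ge-1$. Then for every $r\in\mathcal C$,
$$\sum_k\big(\langle p^k,\mathcal L^k\rangle-\mathcal L^k(r)\big)\le\frac{\log|\mathcal C|}\eta+\eta\sum_k\langle p^k,(\mathcal L^k)^2\rangle.$$

*Proof.* For $x\ge-1$ we have $e^{-x}\le1-x+x^2$. So in round $k$, the logarithm of the total weight grows by at most $-\eta\langle p^k,\mathcal L^k\rangle+\eta^2\langle p^k,(\mathcal L^k)^2\rangle$. It starts at $\log|\mathcal C|$ and ends at no less than $-\eta\sum_k\mathcal L^k(r)$. ∎
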